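\documentclass[10pt, draftclsnofoot, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ux}{\underline{x}}
\newcommand{\uy}{\underline{y}}
\newcommand{\uz}{\underline{z}}
\newcommand{\us}{\underline{s}}
\newcommand{\bS}{\mathbf{S}}

\title{The capacity region of 3-user MIMO Gaussian interference channel with resolvable interference to within an SNR-independent gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the capacity region of the 3-user multiple-input multiple-output (MIMO) Gaussian interference channel (GIC) to within an explicit gap when interference is resolvable, i.e., when the interfering signals at each receiver occupy linearly independent subspaces. With $M$ antennas per transmitter, the gap of a user is at most $8M+\sum_m\log_2(1/\sin^2\theta_m)$ bits, where the $\theta_m$ are the principal angles between these subspaces at its receiver. The channel matrices are otherwise arbitrary, and neither symmetry nor high signal-to-noise ratio (SNR) is assumed. Each message is split into four parts. The exact capacity region of the corresponding linear deterministic model is derived first, by a converse which extracts the rates of these parts from an arbitrary code. The method also gives explicit gaps for $K$ users with resolvable interference, if the transmitters have one antenna or if the cross channels are fixed matrices of full column rank scaled by arbitrary gains. For matrices in general position, it supplies a term which is missing from the generalized degrees of freedom (GDOF) formula of Bae, Lee and Kang. Finally, the layered Gaussian inner bound is shown to have an unbounded gap for a 3-user channel whose interference is not resolvable, and for a 4-user channel whose interference is resolvable.
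\end{abstract}

\section{Introduction}
\label{sec:intro}
The capacity region of the interference channel (IC) has been sought since the 1970s~\cite{Ca78,HaKo81}, and much of what is known about the Gaussian case takes the form of an approximation. Etkin, Tse and Wang~\cite{EtTsWa08} showed that the Han-Kobayashi (HK) scheme is within one bit of capacity for two single-antenna users. They also introduced the GDOF, which keeps only the leading term of capacity when all link gains are powers of one large parameter. For two users with multiple antennas, a gap depending only on the numbers of antennas was obtained in~\cite{TeTs07,KaVa11}.

With three or more users, interfering signals can be aligned~\cite{CaJa08,BrPaTs10}, and random Gaussian codes can be far from optimal. Explicit gaps for the whole capacity region are known for special structures. Examples are the single-antenna many-to-one, one-to-many and cyclic channels~\cite{BrPaTs10,ZhYu13}, and channels in which interference is weak enough to be treated as noise~\cite{GeNaAvJa15}.

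Alignment should not help if a receiver which knows its own signal can separate the interfering signals. This is the multiuser form of the invertibility condition of El Gamal and Costa~\cite{GaCo82}. Gou and Jafar~\cite{GoJa09} found the capacity region of such a deterministic channel for three users, and Kiamari and Avestimehr~\cite{KiAv17} did so for $K$ users. Both assume that a transmitter causes the same interference at all unintended receivers. Gou and Jafar also approximated the symmetric capacity of the corresponding GIC with single-antenna transmitters. For a completely symmetric 3-user channel, their gap depends only on the angle between the two interfering vectors. Wang and Tse~\cite{WaTs08} had found the same dependence when only one receiver suffers interference. Bounds on the GDOF of symmetric MIMO channels are given in~\cite{MoMu11}.

The closest work is that of Bae, Lee and Kang~\cite{BaLeKa12}. They consider three users with $M$ transmit and $N$ receive antennas, $2M\le N<3M$, and cyclically arranged link gains $\rho,\rho^{\alpha_1},\rho^{\alpha_2}$. They split each message into three parts and give a formula for the symmetric GDOF, with an unspecified $\mathcal{O}(1)$ error in the symmetric capacity. They suggest that $K$ parts should suffice for $K$ users, and they leave an explicit gap at finite SNR as an open problem. The obstacle which they identify is that the two cross channels of a multi-antenna transmitter are in general not degraded with respect to each other.

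This paper solves that problem for the entire capacity region. For every 3-user MIMO GIC we give a polytope which contains the capacity region. With $M$ antennas per transmitter, it is achievable to within $8M+\kappa_i$ bits for user $i$ (Theorem~\ref{thm:three}). The term $\kappa_i$ measures the overlap of the two interfering signals at receiver $i$. If their subspaces are linearly independent, it is bounded in terms of the angles between them. This bound is uniform over all direct matrices, and over all singular values and transmit directions of the cross matrices.

The 3-user result is a case of a $K$-user bound (Theorem~\ref{thm:main}). That bound also proves the suggestion on $K$ parts, with an explicit gap, whenever the cross matrices at each receiver jointly have full column rank (Theorem~\ref{thm:K}). For the model of~\cite{BaLeKa12} with matrices in general position, it shows that the GDOF formula given there needs one more term (Theorem~\ref{thm:gdof}). We do not obtain a bounded gap without resolvability, or for four users with arbitrary matrices. Theorem~\ref{thm:limits} shows that the layered Gaussian inner bound has no bounded gap in either case.

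The coding scheme is assembled from known ingredients. They are multiple message splitting~\cite{BrPaTs10,BaLeKa12}, nonunique decoding of interference~\cite{ChMoGaEl08}, and covariances of the form $(I+H^HH)^{-1}$ which put undecoded signals at the noise level~\cite{TeTs07,KaVa11,LiYaSh21}. The side information consists of noisy linear observations of the inputs, as in~\cite{EtTsWa08,TeTs07}. The new step is in the converse. The proofs in~\cite{GoJa09,KiAv17,BaLeKa12} eliminate the rates of the message parts and then match the resulting inequalities. We instead define these rates from an arbitrary reliable code, as second differences of mutual information, and show that they satisfy all decoding conditions up to the gap. An inequality for harmonic means of matrices takes the place of degradedness.

Section~\ref{sec:ch} describes the model and the layered codes. Section~\ref{sec:det} solves the deterministic model. Section~\ref{sec:gau} treats the Gaussian channel, and Section~\ref{sec:con} concludes.

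\paragraph{Notation}
Vectors are underlined. For a matrix $X$, $X^H$ is the conjugate transpose and $|X|$ is the determinant, and $X\preceq Y$ means that $Y-X$ is positive semidefinite. Logarithms have base 2 unless stated otherwise, and $(x)^+=\max(x,0)$. We use Fischer's inequality~\cite{HoJo13}, which states that the determinant of a positive semidefinite block matrix is at most the product of the determinants of its diagonal blocks.

\section{Channel model and preliminaries}
\label{sec:ch}
There are $K$ users. Transmitter $j$ has $M_j$ antennas and receiver $i$ has $N_i$ antennas. As in~\cite{BaLeKa12}, $H_{ji}$ denotes the channel from transmitter $j$ to receiver $i$, so that
\begin{equation}
\label{eq:ch}
\uy_i=\sum_{j=1}^K H_{ji}\ux_j+\uz_i,\qquad \uz_i\sim\mathcal{CN}(\underline{0},I).
\end{equation}
The matrices are constant, known to all nodes, and include the link gains. The noise is independent over time, and transmitter $j$ has average power at most $M_j$. Messages are independent and uniform. The capacity region $\mathcal{C}$ is the closure of the set of rate tuples achievable with vanishing average error probability. We write
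\[
M_\Sigma=\sum_jM_j,\qquad M_{-i}=M_\Sigma-M_i,\qquad G_{ji}=H_{ji}^HH_{ji},\qquad \bar H_i=[H_{ji}]_{j\ne i},
\]
where the blocks of $\bar H_i$ are placed side by side.

Interference is \textit{resolvable} if, for every $i$, the column spaces of the matrices $H_{ji}$, $j\neq i$, are linearly independent. This holds for almost all matrices when $N_i\ge M_{-i}$ for all $i$, which is the condition $N\ge 2M$ of~\cite{BaLeKa12}. The \textit{overlap} at receiver $i$ is
\begin{equation}
\label{eq:kappa}
\kappa_i=\sum_{j\ne i}\log|I+G_{ji}|-\log|I+\bar H_i^H\bar H_i|.
\end{equation}

\begin{lemma}
\label{lem:angle}
Let $V_i$ consist of orthonormal bases of the column spaces of $H_{ji}$, $j\ne i$, placed side by side. Then $0\le\kappa_i\le-\log|V_i^HV_i|$. For $K=3$ we have $|V_i^HV_i|=\prod_m\sin^2\theta_{im}$, where the $\theta_{im}$ are the principal angles between the two column spaces.
\end{lemma}
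\begin{proof}
The lower bound is Fischer's inequality. The determinant of $\Gamma=V_i^HV_i$ does not depend on the choice of bases, so we use left singular vectors. Then $\bar H_i\bar H_i^H=V_iDV_i^H$, where $D=\mathrm{diag}(d_t)$ lists the squared nonzero singular values of the cross matrices. Since $\Gamma$ has unit diagonal, Fischer's inequality shows that every principal minor $|\Gamma_T|$ is at least $|\Gamma|$. Hence
\[
|I+\bar H_i^H\bar H_i|=|I+\Gamma D|=\sum_T|\Gamma_T|\prod_{t\in T}d_t\ge|\Gamma|\prod_t(1+d_t)=|\Gamma|\prod_{j\ne i}|I+G_{ji}|.
\]
For $K=3$, the off-diagonal block of $\Gamma$ has singular values $\cos\theta_{im}$, which gives the last claim.
\end{proof}

A \textit{layered code} is specified as follows. Transmitter $j$ has a finite partially ordered set $\Lambda_j$ of layers, in which larger means more private. Layer $\ell$ has a rate $r_j(\ell)\ge0$ and a random vector $\ux_{j\ell}$. All these vectors are independent, and $\ux_j=\sum_\ell\ux_{j\ell}$. We write $r_j(S)=\sum_{\ell\in S}r_j(\ell)$. A set $S\subseteq\Lambda_j$ is an \textit{up-set} if $\ell\in S$ and $\ell'\ge\ell$ imply $\ell'\in S$. For $j\ne i$, an up-set $U_{ji}$ lists the layers of transmitter $j$ which receiver $i$ treats as noise. We put $U_{ii}=\emptyset$.

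A \textit{pattern} at receiver $i$ is a tuple $\bS=(S_1,\dots,S_K)$ of up-sets with $S_j\supseteq U_{ji}$ for all $j$ and $S_i\neq\emptyset$. Let
\[
J_i(\bS)=I\big(\{\ux_{j\ell}:\ell\in S_j\setminus U_{ji}\};\,\uy_i\,\big|\,\{\ux_{j\ell}:\ell\notin S_j\}\big),
\]
where $j$ ranges over all users. For the channel~\eqref{eq:ch} the layers are circularly symmetric Gaussian. We write $\Sigma_j(S)$ for the sum of the covariances of the layers in $S$, and require $Tr(\Sigma_j(\Lambda_j))\le M_j$. Then
\begin{equation}
\label{eq:J}
J_i(\bS)=L_i(\bS)-\log\Big|I+\sum_{j\ne i}H_{ji}\Sigma_j(U_{ji})H_{ji}^H\Big|,\qquad
L_i(\bS)=\log\Big|I+\sum_{j}H_{ji}\Sigma_j(S_j)H_{ji}^H\Big|.
\end{equation}
The next lemma is the usual superposition coding argument. It also applies to the finite field channel of Section~\ref{sec:det}.

\begin{lemma}
\label{lem:code}
Suppose that $\sum_jr_j(S_j\setminus U_{ji})\le J_i(\bS)$ for every $i$ and every pattern $\bS$ at receiver $i$ with $r_i(S_i)>0$. Then $(r_1(\Lambda_1),\dots,r_K(\Lambda_K))\in\mathcal{C}$.
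\end{lemma}
\begin{proof}
Since $\mathcal{C}$ is closed, we may slightly scale down the rates, and then the covariances in the Gaussian case. Thus we assume that the rate conditions and power constraints are strict.
\begin{enumerate}
\item Codebook generation\\
Split message $j$ into parts $w_{j\ell}$ with $\lfloor2^{nr_j(\ell)}\rfloor$ values. For each $\ell$ and each value of $(w_{j\ell'})_{\ell'\le\ell}$, draw an independent codeword of $n$ i.i.d. copies of $\ux_{j\ell}$.
\item Encoding\\
A transmitter sends the sum of its selected codewords. If the sum violates the power constraint, it sends zero and we declare an error. This event has vanishing probability.
\item Decoding\\
A candidate at receiver $i$ is a value of all parts $w_{j\ell}$ with $\ell\notin U_{ji}$. It determines the codewords of these layers, because each $U_{ji}$ is an up-set. For a pattern $\bS$, let $\imath_{\bS}$ be the logarithm of the ratio of two likelihoods of $\uy_i^n$ under the i.i.d. layer distributions. The numerator is conditioned on the candidate's codewords outside the sets $U_{ji}$, and the denominator on those outside the sets $S_j$. The candidate is accepted if $\imath_{\bS}\ge n(J_i(\bS)-\eta)$ for all patterns. The receiver reads its own message from any accepted candidate.
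\item Error analysis\\
By the law of large numbers, the true candidate is accepted with probability tending to one. Consider a candidate in which message $i$ is wrong. Let $S_j$ be the smallest up-set containing $U_{ji}$ and the layers of user $j$ whose parts are wrong. Then $r_i(S_i)>0$. The candidate's codewords outside the sets $S_j$ are the transmitted ones. Its other codewords are independent of the transmitted codewords and the noise. Thus $E[2^{\imath_{\bS}}]\le1$, and by Markov's inequality the candidate is accepted with probability at most $2^{-n(J_i(\bS)-\eta)}$. At most $2^{n\sum_jr_j(S_j\setminus U_{ji})}$ candidates lead to $\bS$. The union bound with a small $\eta>0$ completes the proof.\qedhere
\end{enumerate}
\end{proof}

Our layers will form a grid $\Lambda=\{0,\dots,p\}\times\{0,\dots,q\}$ with the componentwise order. Let $Q(a,b)=\{(a',b')\in\Lambda:a'\ge a,\ b'\ge b\}$, and call such a set a \textit{quadrant}. Every nonempty up-set can be written as
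\begin{equation}
\label{eq:rep}
S=\bigcup_{k=1}^mQ(a_k,b_k),\qquad a_1\ge\dots\ge a_m,\quad b_1<\dots<b_m.
\end{equation}
One may take the points $(a_k,b_k)$ to be the minimal elements of $S$. One may also take the first element of each nonempty row of $S$, where a row consists of the points with a given $b$. In~\eqref{eq:rep}, the $(k+1)$st quadrant meets the union of the earlier ones in $Q(a_k,b_{k+1})$. Therefore, for any $r$,
\begin{equation}
\label{eq:stair}
r(S)=\sum_{k=1}^mr(Q(a_k,b_k))-\sum_{k=1}^{m-1}r(Q(a_k,b_{k+1})).
\end{equation}

\begin{lemma}
\label{lem:grid}
(a) Let $g:\Lambda\to[0,\infty)$ be nonincreasing in each coordinate and satisfy
\begin{equation}
\label{eq:super}
g(a,b)+g(a+1,b+1)\ge g(a+1,b)+g(a,b+1),\qquad a<p,\ b<q.
\end{equation}
Then there is $r\ge0$ with $r(Q(a,b))=g(a,b)$ for all $(a,b)$.

(b) For any $r\ge0$ and $t\ge0$ there is $r'\ge0$ such that $r'(S)\le(r(S)-t)^+$ for all up-sets $S$, with equality for quadrants. Moreover, $r'(S\setminus Q)\le r(S\setminus Q)$ for every up-set $S$ and quadrant $Q\subseteq S$.
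\end{lemma}
\begin{proof}
(a) Extend $g$ by zero outside $\Lambda$, and put
\[
r(a,b)=g(a,b)-g(a+1,b)-g(a,b+1)+g(a+1,b+1).
\]
The assumptions give $r\ge0$, and the sum over a quadrant telescopes.

(b) The function $g(a,b)=r(Q(a,b))$ satisfies the assumptions of (a). So does $(g-t)^+$, because $x\mapsto(x-t)^+$ is convex and nondecreasing. Let $r'$ be obtained from $(g-t)^+$ by (a).

Suppose $r'(S)>0$, and let $S'$ be the union of the quadrants $Q\subseteq S$ with $r(Q)>t$. The other quadrants in $S$ have $r'(Q)=0$, so $r'(S')=r'(S)$. Apply~\eqref{eq:stair} to $S'$ with its minimal elements. When $r$ is replaced by $r'$, each of the $m$ added terms decreases by exactly $t$, and each of the $m-1$ subtracted terms decreases by at most $t$. Hence $r'(S)\le r(S')-t\le r(S)-t$. Finally,
\[
r'(S\setminus Q)\le(r(S)-t)^+-(r(Q)-t)^+\le r(S)-r(Q).\qedhere
\]
\end{proof}

\section{Deterministic modeling}
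\label{sec:det}
The converse is easiest to see without noise. Consider the channel
\begin{equation}
\label{eq:det}
\uy_i=\sum_jH_{ji}\ux_j
\end{equation}
over a finite field $\mathbb{F}$. In this section logarithms have base $|\mathbb{F}|$. Suppose that, for each $j$, every kernel $\ker H_{ji}$ with $i\ne j$ belongs to one of two chains of subspaces
\begin{equation}
\label{eq:detchain}
\mathbb{F}^{M_j}=\mathcal{A}_{j,0}\supseteq\dots\supseteq\mathcal{A}_{j,p_j},\qquad
\mathbb{F}^{M_j}=\mathcal{B}_{j,0}\supseteq\dots\supseteq\mathcal{B}_{j,q_j}.
\end{equation}
For $K=3$ this is no restriction, since each of the two kernels can have its own chain. Let $\Lambda_j$ be the grid with parameters $p_j,q_j$, and put
\[
\mathcal{V}_j(a,b)=\mathcal{A}_{j,a}\cap\mathcal{B}_{j,b},\qquad \mathcal{V}_j(S)=\sum_{(a,b)\in S}\mathcal{V}_j(a,b).
\]
For $i\ne j$, choose $(a,b)$ with $\mathcal{V}_j(a,b)=\ker H_{ji}$ and set $U_{ji}=Q(a,b)$.

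\begin{theorem}
\label{thm:det}
Suppose that interference in~\eqref{eq:det} is resolvable and that the kernels lie in the chains~\eqref{eq:detchain}. The capacity region is the set of tuples $(r_j(\Lambda_j))_j$ for which $r_j\ge0$ and
\begin{equation}
\label{eq:detcap}
\sum_jr_j(S_j\setminus U_{ji})\le\dim\sum_jH_{ji}\mathcal{V}_j(S_j)
\end{equation}
for every $i$ and every pattern $\bS$ at receiver $i$.
\end{theorem}
\begin{proof}
\begin{enumerate}
\item Achievability\\
Let layer $(a,b)$ of user $j$ be uniform on $\mathcal{V}_j(a,b)$. The layers in $U_{ji}$ vanish at receiver $i$. A sum of independent vectors which are uniform on subspaces is uniform on the sum of these subspaces. Hence $J_i(\bS)$ is the right side of~\eqref{eq:detcap}, and Lemma~\ref{lem:code} applies.
\item Converse\\
Take codes of length $n\to\infty$ with rates $R_j$ and vanishing error probability. For a subspace $\mathcal{V}$, let $f_j(\mathcal{V})=\frac1nH(\ux_j^n\bmod\mathcal{V})$, where every symbol is reduced modulo $\mathcal{V}$. This function lies in $[0,R_j]$ and does not increase when $\mathcal{V}$ grows. The cosets modulo $\mathcal{V}$ and $\mathcal{V}'$ together determine the coset modulo $\mathcal{V}\cap\mathcal{V}'$, and each of them determines the coset modulo $\mathcal{V}+\mathcal{V}'$. By submodularity of entropy,
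\begin{equation}
\label{eq:detsub}
f_j(\mathcal{V}+\mathcal{V}')+f_j(\mathcal{V}\cap\mathcal{V}')\le f_j(\mathcal{V})+f_j(\mathcal{V}').
\end{equation}
Applying this to $\mathcal{V}_j(a+1,b)$ and $\mathcal{V}_j(a,b+1)$ shows that $g_j(a,b)=R_j-f_j(\mathcal{V}_j(a,b))$ satisfies~\eqref{eq:super}. Lemma~\ref{lem:grid}(a) gives $r_j\ge0$ with $r_j(\Lambda_j)=R_j$ and $f_j(\ker H_{ji})=R_j-r_j(U_{ji})$.

Let $S$ be as in~\eqref{eq:rep}, and put $\mathcal{W}_k=\sum_{l\le k}\mathcal{V}_j(a_l,b_l)$. Since $\mathcal{W}_k\subseteq\mathcal{A}_{j,a_k}$, its intersection with $\mathcal{V}_j(a_{k+1},b_{k+1})$ lies in $\mathcal{V}_j(a_k,b_{k+1})$. By~\eqref{eq:detsub},
\[
f_j(\mathcal{W}_{k+1})\le f_j(\mathcal{W}_k)+f_j(\mathcal{V}_j(a_{k+1},b_{k+1}))-f_j(\mathcal{V}_j(a_k,b_{k+1})).
\]
Summing over $k$ and using~\eqref{eq:stair} gives $f_j(\mathcal{V}_j(S))\le R_j-r_j(S)$.

Now fix a pattern at receiver $i$. Resolvability gives $\frac1nH(\uy_i^n|\ux_i^n)=\sum_{j\ne i}f_j(\ker H_{ji})$. Given $\ux_j^n\bmod\mathcal{V}_j(S_j)$ for all $j$, each output symbol lies in a known coset of $\sum_jH_{ji}\mathcal{V}_j(S_j)$. Fano's inequality therefore yields
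\begin{align*}
R_i+\sum_{j\ne i}\big(R_j-r_j(U_{ji})\big)&\le\tfrac1nH(\uy_i^n)+o(1)\\
&\le\sum_j\big(R_j-r_j(S_j)\big)+\dim\sum_jH_{ji}\mathcal{V}_j(S_j)+o(1).
\end{align*}
This is~\eqref{eq:detcap} up to $o(1)$. The layer rates are bounded, so we conclude by passing to a subsequence along which they converge.\qedhere
\end{enumerate}
\end{proof}

For three users the extracted rates have a simple meaning. Let $X$ be a codeword, and let $V$ and $V'$ be the two interference sequences which it causes. If distinct messages have distinct codewords, the four rates are $1/n$ times
\[
I(V;V'),\qquad H(V|V'),\qquad H(V'|V),\qquad H(X|V,V').
\]
If $V'$ is a function of $V$, the third rate vanishes and the three parts of~\cite{BaLeKa12} remain.

\section{Gaussian IC}
\label{sec:gau}
In the Gaussian case, cosets are replaced by noisy observations. Let $\ux^n$ be a random sequence of vectors in $\mathbb{C}^M$ which takes finitely many values. For $P\succeq0$, let $\us(P)$ be the sequence $P^{1/2}\ux_t+\uz_t$, $t=1,\dots,n$, where each observation has its own independent $\mathcal{CN}(\underline{0},I)$ noise. Define
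\begin{equation}
\label{eq:f}
f(P)=\tfrac1nI(\ux^n;\us(P)).
\end{equation}
An observation $H\ux+\uz$ is equivalent to $\us(H^HH)$. Indeed, $H^H(H\ux+\uz)$ is a sufficient statistic whose conditional law depends on $H$ only through $H^HH$. In particular, the pair $(\us(P),\us(P'))$ is equivalent to $\us(P+P')$. Parts (a) and (b) of the next lemma are standard. Part (c) is the counterpart of~\eqref{eq:detsub}.

\begin{lemma}
\label{lem:f}
(a) For $P,E,E'\succeq0$,
\[
0\le f(P+E+E')-f(P+E)\le f(P+E')-f(P).
\]
(b) For $P\succ0$ and $E\succeq0$, $f(P+E)-f(P)\le\log|P+E|-\log|P|$.

(c) For $T,P\succ0$, $0<\theta<1$ and $W=(\theta T^{-1}+(1-\theta)P^{-1})^{-1}$,
\[
f(W)+f(T+P)\le f(T)+f(P)+M\log\frac{1}{\min(\theta,1-\theta)}.
\]
\end{lemma}
\begin{proof}
We have
\[
n\big(f(P+E)-f(P)\big)=I(\ux^n;\us(E)|\us(P))=h(\us(E)|\us(P))-h(\uz^n).
\]
Part (a) follows because mutual information is nonnegative and conditioning reduces entropy. For (b), subtract $E^{1/2}P^{-1/2}\us(P)$ from $\us(E)$. What remains is Gaussian noise with covariance $I+E^{1/2}P^{-1}E^{1/2}$ per symbol, and its entropy bounds the conditional entropy.

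For (c), choose an invertible $V$ with $T=V^H\mathrm{diag}(t_m)V$ and $P=V^H\mathrm{diag}(p_m)V$. Put
\[
X=V^H\mathrm{diag}(\min(t_m,p_m))V,\qquad Y=V^H\mathrm{diag}(\max(t_m,p_m))V.
\]
Then $X\preceq T$, $X\preceq P$ and $Y=T+P-X$. Part (a) gives $f(X)+f(Y)\le f(T)+f(P)$. In the same coordinates $W$ has diagonal entries $t_mp_m/(\theta p_m+(1-\theta)t_m)$. Thus $W\succeq X$, and also $T+P\succeq Y$. By (b),
\[
f(W)+f(T+P)-f(X)-f(Y)\le\log\frac{|W|\,|T+P|}{|X|\,|Y|}=\sum_{m=1}^M\log\frac{t_m+p_m}{\theta p_m+(1-\theta)t_m}.
\]
Each ratio in the last sum is at most $1/\min(\theta,1-\theta)$.
\end{proof}

\subsection{General case}
For each transmitter $j$, choose two chains of $M_j\times M_j$ matrices
\[
0=A_{j,0}\preceq\dots\preceq A_{j,p_j},\qquad 0=B_{j,0}\preceq\dots\preceq B_{j,q_j}.
\]
Let $\Lambda_j$ be the corresponding grid, and put $\Pi_j(a,b)=I+A_{j,a}+B_{j,b}$. For each $i\ne j$, choose a point $(a,b)$ with $\Pi_j(a,b)\succeq I+G_{ji}$, and set
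\begin{equation}
\label{eq:C}
C_{ji}=\Pi_j(a,b),\qquad U_{ji}=Q(a,b).
\end{equation}
Such chains and points always exist. The quality of the choice is measured by
\begin{equation}
\label{eq:eps}
\epsilon_i=\sum_{j\ne i}\log|C_{ji}|-\log|I+\bar H_i^H\bar H_i|.
\end{equation}
We have $\epsilon_i\ge\kappa_i$, with equality if $C_{ji}=I+G_{ji}$ for all $j\neq i$.

Layer $(a,b)$ of user $j$ is given the covariance
\begin{equation}
\label{eq:cov}
\frac{1}{q_j+1}\Big(\Pi_j(a,b)^{-1}-\Pi_j(a+1,b)^{-1}\Big)\succeq0,
\end{equation}
where the second term is omitted for $a=p_j$. These covariances telescope along a row. If $(a_k,b_k)$, $k=1,\dots,m$, are the first elements of the nonempty rows of an up-set $S$, then
\begin{equation}
\label{eq:Sigma}
\Sigma_j(S)=\frac1{q_j+1}\sum_{k=1}^m\Pi_j(a_k,b_k)^{-1}.
\end{equation}
In particular, $0\prec\Sigma_j(S)\preceq I$ for nonempty $S$, and $\Sigma_j(U_{ji})\preceq C_{ji}^{-1}$ for $j\neq i$. Define
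\begin{equation}
\label{eq:delta}
\delta_i=\epsilon_i+M_{-i}+\sum_jM_j\log\big((q_j+1)!\big).
\end{equation}
Let $\mathcal{R}$ be the polytope of all $(R_1,\dots,R_K)\ge0$ for which there are $r_j\ge0$ with
\begin{subequations}
\label{eq:R}
\begin{align}
R_j&\le r_j(\Lambda_j)+M_j&&\text{for all }j,\label{eq:Ra}\\
\sum_jr_j(S_j\setminus U_{ji})&\le L_i(\bS)+\delta_i&&\text{for all }i\text{ and all patterns }\bS\text{ at receiver }i.\label{eq:Rb}
\end{align}
\end{subequations}

\begin{theorem}
\label{thm:main}
For every channel~\eqref{eq:ch} and every choice of chains and points as in~\eqref{eq:C}, we have $\mathcal{C}\subseteq\mathcal{R}$. If $(R_i)_i\in\mathcal{R}$, then $((R_i-\Delta_i)^+)_i\in\mathcal{C}$, where
\begin{equation}
\label{eq:gap}
\Delta_i=\delta_i+M_\Sigma=\epsilon_i+M_i+2M_{-i}+\sum_jM_j\log\big((q_j+1)!\big).
\end{equation}
\end{theorem}
\begin{proof}
\begin{enumerate}
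\item Achievability\\
We use Lemma~\ref{lem:code} with the covariances~\eqref{eq:cov}. By Fischer's inequality and $G_{ji}\preceq C_{ji}$,
\[
\log\Big|I+\sum_{j\ne i}H_{ji}\Sigma_j(U_{ji})H_{ji}^H\Big|\le\sum_{j\ne i}\log\big|I+C_{ji}^{-1/2}G_{ji}C_{ji}^{-1/2}\big|\le M_{-i}.
\]
Hence $J_i(\bS)\ge L_i(\bS)-M_{-i}$. Let the rates $r_j$ satisfy~\eqref{eq:R}. Apply Lemma~\ref{lem:grid}(b) to $r_j$ with $t_j=\delta_j+M_{-j}$, and call the result $r_j'$.

Consider a pattern at receiver $i$ with $r_i'(S_i)>0$. Then $r_i'(S_i)\le r_i(S_i)-t_i$. For $j\ne i$ we have $r_j'(S_j\setminus U_{ji})\le r_j(S_j\setminus U_{ji})$, because $U_{ji}$ is a quadrant. Therefore
\[
\sum_jr_j'(S_j\setminus U_{ji})\le L_i(\bS)+\delta_i-t_i\le J_i(\bS).
\]
By Lemma~\ref{lem:code}, the rates $r_i'(\Lambda_i)=(r_i(\Lambda_i)-t_i)^+\ge(R_i-\Delta_i)^+$ are achievable. This part of the proof is valid for any nonnegative numbers $\delta_i$ in~\eqref{eq:Rb}, with $\Delta_i=\delta_i+M_\Sigma$.

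\item Converse\\
Take codes of length $n\to\infty$ with rates $R_j$ and vanishing error probability. Let $f_j$ be the function~\eqref{eq:f} for the codeword of user $j$. Then $0\le f_j\le R_j$. The power constraint and the Gaussian maximum entropy bound give $f_j(I)\le M_j$.
\begin{enumerate}
\item Layer rates\\
By Lemma~\ref{lem:f}(a), the function $R_j-f_j(\Pi_j(a,b))$ satisfies the assumptions of Lemma~\ref{lem:grid}(a). Hence there is $r_j\ge0$ with
\begin{equation}
\label{eq:extract}
r_j(Q(a,b))=R_j-f_j(\Pi_j(a,b))\qquad\text{for all }(a,b).
\end{equation}
The case $(a,b)=(0,0)$ gives~\eqref{eq:Ra}.

\item Side information\\
We claim that every nonempty up-set $S$ satisfies
\begin{equation}
\label{eq:side}
f_j\big(\Sigma_j(S)^{-1}\big)\le R_j-r_j(S)+M_j\log\big((q_j+1)!\big).
\end{equation}
Let $(a_k,b_k)$ be as in~\eqref{eq:Sigma}, and put
\[
P_k=\Pi_j(a_k,b_k),\qquad T_k=\Big(\frac1k\sum_{l=1}^kP_l^{-1}\Big)^{-1}.
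\]
For $l\le k$ we have $P_l\succeq I+A_{j,a_k}$. Thus $T_k\succeq I+A_{j,a_k}$, and so $T_k+P_{k+1}\succeq\Pi_j(a_k,b_{k+1})$. Lemma~\ref{lem:f}(c) with $\theta=k/(k+1)$, together with monotonicity of $f_j$, gives
\[
f_j(T_{k+1})\le f_j(T_k)+f_j(P_{k+1})-f_j(\Pi_j(a_k,b_{k+1}))+M_j\log(k+1).
\]
Sum over $k=1,\dots,m-1$ and use $T_1=P_1$, \eqref{eq:stair} and~\eqref{eq:extract}. We obtain
\[
f_j(T_m)\le R_j-r_j(S)+M_j\log(m!).
\]
By~\eqref{eq:Sigma}, $\Sigma_j(S)^{-1}=\frac{q_j+1}{m}T_m$, where $m\le q_j+1$. By Lemma~\ref{lem:f}(b), this scaling adds at most $M_j\log\frac{q_j+1}m$ to $f_j$. Since $(q_j+1)(m-1)!\le(q_j+1)!$, the claim follows.

\item Bound at a receiver\\
Fix a pattern $\bS$ at receiver $i$. All sets $S_j$ are nonempty. Let $f$ be the function~\eqref{eq:f} for the stacked codewords of all users, and let $f_{-i}$ be the one for the users other than $i$. Since the codewords are independent, both functions are additive over block diagonal matrices. Put
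\[
D=\mathrm{diag}\big(\Sigma_1(S_1)^{-1},\dots,\Sigma_K(S_K)^{-1}\big),\qquad \tilde H=[H_{1i}\ \cdots\ H_{Ki}],\qquad G=I+\bar H_i^H\bar H_i.
\]
Give $\us(D)$ to receiver $i$. The chain rule, Fano's inequality and $D\succeq I$ give
\begin{align}
f(D+\tilde H^H\tilde H)&=\tfrac1nI\big(\ux_i^n;\uy_i^n,\us(D)\big)+\tfrac1nI\big((\ux_j^n)_{j\ne i};\uy_i^n,\us(D)\,\big|\,\ux_i^n\big)\nonumber\\
&\ge R_i-o(1)+f_{-i}(G).\label{eq:low}
\end{align}
In the other direction, Lemma~\ref{lem:f}(b) gives
\begin{equation}
\label{eq:up}
f(D+\tilde H^H\tilde H)\le f(D)+\log|I+\tilde HD^{-1}\tilde H^H|=\sum_jf_j\big(\Sigma_j(S_j)^{-1}\big)+L_i(\bS).
\end{equation}
It remains to separate the interferers. Let $C=\mathrm{diag}(C_{ji})_{j\ne i}$. The diagonal blocks of $G+C$ are $I+G_{ji}+C_{ji}\preceq2C_{ji}$. Fischer's inequality gives $\log|G+C|\le\log|C|+M_{-i}$. By~\eqref{eq:extract} and Lemma~\ref{lem:f}(a) and (b),
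\begin{equation}
\label{eq:sep}
\sum_{j\ne i}\big(R_j-r_j(U_{ji})\big)=f_{-i}(C)\le f_{-i}(G+C)\le f_{-i}(G)+\epsilon_i+M_{-i}.
\end{equation}
Combining~\eqref{eq:side}--\eqref{eq:sep}, we get
\[
R_i+\sum_{j\ne i}\big(R_j-r_j(U_{ji})\big)\le\sum_j\big(R_j-r_j(S_j)\big)+L_i(\bS)+\delta_i+o(1).
\]
The rates $R_j$ cancel, and what remains is~\eqref{eq:Rb} up to $o(1)$. The layer rates are bounded and depend on neither $i$ nor $\bS$. Passing to a convergent subsequence and using that $\mathcal{R}$ is closed, we conclude that $\mathcal{C}\subseteq\mathcal{R}$.\qedhere
\end{enumerate}
\end{enumerate}
\end{proof}

\subsection{Case of three users}
For $K=3$, let $A$ and $B$ be the two matrices $G_{ji}$, $i\ne j$, of transmitter $j$. Take $p_j=q_j=1$, $A_{j,1}=A$ and $B_{j,1}=B$, and assign the points $(1,0)$ and $(0,1)$ to the two cross links. There are four layers. One is decoded by both unintended receivers, two are decoded by exactly one of them, and one is private. The five nonempty up-sets and their covariances are as follows.
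\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|}
\hline
Up-set $S$ & $2\Sigma_j(S)$\\
\hline\hline
$Q(1,1)$ & $(I+A+B)^{-1}$\\
\hline
$Q(1,0)$ & $(I+A)^{-1}+(I+A+B)^{-1}$\\
\hline
$Q(0,1)$ & $(I+B)^{-1}$\\
\hline
$Q(1,0)\cup Q(0,1)$ & $(I+A)^{-1}+(I+B)^{-1}$\\
\hline
$Q(0,0)$ & $I+(I+B)^{-1}$\\
\hline
\end{tabular}
\end{center}
Each receiver has $5\cdot3\cdot3=45$ patterns. Thus~\eqref{eq:Rb} consists of 135 explicit inequalities in 12 layer rates.

\begin{theorem}
\label{thm:three}
For every 3-user MIMO GIC, this polytope $\mathcal{R}$ contains $\mathcal{C}$ and is achievable to within
\[
\Delta_i=\kappa_i+2M_i+3M_{-i}
\]
bits for user $i$. If interference is resolvable and every transmitter has $M$ antennas, then
\begin{equation}
\label{eq:three}
\Delta_i\le8M+\sum_m\log\frac1{\sin^2\theta_{im}},
\end{equation}
where the $\theta_{im}$ are the principal angles between the two interference subspaces at receiver $i$.
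\end{theorem}
\begin{proof}
Here $\epsilon_i=\kappa_i$ and $\log((q_j+1)!)=1$. Apply Theorem~\ref{thm:main} and Lemma~\ref{lem:angle}.
\end{proof}

The bound~\eqref{eq:three} allows direct matrices which are aligned with the interference, and cross matrices which are rank deficient or arbitrarily ill conditioned. If the two interference subspaces at a receiver are orthogonal, or if that receiver hears only one interferer, the gap of its user is at most $8M$ bits.

\subsection{Case of $K$ users}
\begin{theorem}
\label{thm:K}
The chains in Theorem~\ref{thm:main} can be chosen to give the following gaps. The direct matrices are arbitrary in each case.

(a) If every transmitter has one antenna, then $\Delta_i=\kappa_i+2K-1$, with $K$ layers per user.

(b) Let $H_{ji}=\sqrt{\rho_{ji}}\,\hat H_{ji}$ for $j\ne i$, with arbitrary gains $\rho_{ji}\ge0$. Suppose that each matrix $[\hat H_{ji}]_{j\ne i}$ has full column rank, and let $\mu_i$ be its smallest squared singular value. Let $\lambda$ be the largest squared singular value among all cross matrices $\hat H_{ji}$. Then, with $K$ layers per user,
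\[
\Delta_i\le M_i+M_{-i}\big(2+\log(\lambda/\mu_i)\big).
\]

(c) Suppose that for no $j$ are three of the matrices $G_{ji}$, $i\ne j$, pairwise incomparable under $\preceq$. Then
\[
\Delta_i\le\kappa_i+M_i+2M_{-i}+M_\Sigma\log\big(\lceil K/2\rceil!\big).
\]
\end{theorem}
\begin{proof}
(a) The $K-1$ scalars $G_{ji}$ of a transmitter form one chain. Take $p_j=K-1$ and $q_j=0$, so that $\epsilon_i=\kappa_i$.

(b) The matrices $\lambda\rho_{ji}I\succeq G_{ji}$ of a transmitter form one chain. Take $q_j=0$ and $C_{ji}=(1+\lambda\rho_{ji})I$. Since $I+\bar H_i^H\bar H_i\succeq\mathrm{diag}((1+\mu_i\rho_{ji})I)_{j\ne i}$ and $\mu_i\le\lambda$, we have
\[
\epsilon_i\le\sum_{j\ne i}M_j\log\frac{1+\lambda\rho_{ji}}{1+\mu_i\rho_{ji}}\le M_{-i}\log\frac{\lambda}{\mu_i}.
\]

(c) By Dilworth's theorem, a finite partially ordered set without three pairwise incomparable elements is a union of two chains. Use the shorter one as the second chain. Then $\epsilon_i=\kappa_i$ and $q_j+1\le\lceil K/2\rceil$.
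\end{proof}

Under its rank condition, part (b) shows that $K$ message parts achieve the whole GDOF region for all link exponents, with a gap to capacity which does not depend on the gains.

\subsection{Case of the partially asymmetric channel}
We now evaluate $\mathcal{R}$ for the model of~\cite{BaLeKa12}. There are three users with $M$ transmit and $N$ receive antennas, where $2M\le N<3M$. Each channel is a fixed matrix scaled by a gain. The power gain is $\rho$ on the direct links, $\rho^{\alpha_1}$ from transmitter $j$ to receiver $j+1$, and $\rho^{\alpha_2}$ from transmitter $j$ to receiver $j+2$. Indices are modulo 3, and $\alpha_1>\alpha_2>0$. These gains appear as amplitudes in the channel equation of~\cite{BaLeKa12}, but they are power gains in its rate calculations, and we follow the latter.

The fixed matrices are in \textit{general position} if, at each receiver, any two of them together have rank $2M$ and all three together have rank $N$. Let $C_{sym}$ be the largest $R$ with $(R,R,R)\in\mathcal{C}$. Put $\nu=3M-N$, $s=M(\alpha_1-1)^+$ and $\bar\alpha=\min(\alpha_1,1)$. For $\alpha_2\le1$, put
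\[
\beta=\min\big(\alpha_2,\max(\alpha_1,1)-\alpha_2\big),\qquad\gamma=\min(\alpha_2,\bar\alpha-\alpha_2),\qquad\sigma=\min(\alpha_2,1-\bar\alpha).
\]

\begin{theorem}
\label{thm:gdof}
For this model with matrices in general position, $C_{sym}=d_{sym}\log\rho+\mathcal{O}(1)$ as $\rho\to\infty$. If $\alpha_2\le1$, then
\begin{equation}
\label{eq:gdof}
d_{sym}=M-\max\Big\{\nu\min(\gamma,\sigma),\ \frac{\nu\beta-s}2,\ \frac{\nu\alpha_2-s}3,\ \frac{\nu(\alpha_2+\gamma)-2s}4\Big\}.
\end{equation}
If $\alpha_2>1$, then $d_{sym}=\min\{M,\ (M(1+\alpha_1+\alpha_2)-\nu)/3\}$.
\end{theorem}
\begin{proof}
\begin{enumerate}
\item Reduction to a linear program\\
Use the three layers of Theorem~\ref{thm:K}(b). For $\rho\ge1$, the nonempty up-sets have covariances $I$, $(1+\lambda\rho^{\alpha_2})^{-1}I$ and $(1+\lambda\rho^{\alpha_1})^{-1}I$. Suppose that the three terms in $L_i(\bS)$ have power exponents $u,v,w$, where negative exponents are replaced by zero. Then $L_i(\bS)=F(u,v,w)\log\rho+\mathcal{O}(1)$, with
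\[
F(u,v,w)=M(u+v+w)-\nu\min(u,v,w).
\]
This is the estimate of~\cite[Lemma 1]{BaLeKa12}. It follows from the Cauchy-Binet formula: by general position, a dominant minor uses all columns of the two strongest signals and $N-2M$ columns of the weakest.

Let $d_0,d_1,d_2\ge0$ be layer rates divided by $\log\rho$. A pattern selects one pair (rate, exponent) from each of the following lists:
\begin{align*}
\text{desired signal:}\quad&(d_0+d_1+d_2,\,1),\quad(d_1+d_2,\,(1-\alpha_2)^+),\quad(d_2,\,1-\bar\alpha);\\
\text{stronger interferer:}\quad&(d_0+d_1,\,\alpha_1),\quad(d_1,\,\alpha_1-\alpha_2),\quad(0,0);\\
\text{weaker interferer:}\quad&(d_0,\,\alpha_2),\quad(0,0).
\end{align*}
Consider the program which maximizes $d=d_0+d_1+d_2$ under the 18 constraints that the three selected rates sum to at most $F$ of the three exponents.

A feasible point, multiplied by $\log\rho$ and used by all users, satisfies~\eqref{eq:Rb} with some bounded numbers in place of $\delta_i$. The achievability part of Theorem~\ref{thm:main} then gives $C_{sym}\ge d\log\rho-\mathcal{O}(1)$. Conversely, take layer rates satisfying~\eqref{eq:R} with $R_j=C_{sym}$, and average each type of constraint over the three receivers. The layer rates averaged over the users and divided by $\log\rho$ satisfy the 18 constraints up to $\mathcal{O}(1/\log\rho)$. The upper bounds below are fixed nonnegative combinations of constraints, so they bound $C_{sym}$ up to $\mathcal{O}(1)$.

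For $\alpha_2\le1$, change variables to
\[
e_0=M\alpha_2-d_0,\qquad e_1=M(\bar\alpha-\alpha_2)-d_1,\qquad e_2=M(1-\bar\alpha)-d_2.
\]
Then $e=e_0+e_1+e_2$ equals $M-d$. The six constraints which use neither of the final pairs $(0,0)$ become
\begin{subequations}
\label{eq:lp}
\begin{align}
e_0+e_1+e_2+s&\ge\nu\min(\gamma,\sigma),\label{eq:lpa}\\
2e_0+e_1+e_2+s&\ge\nu\sigma,\label{eq:lpb}\\
e_0+2e_1+e_2+s&\ge\nu\gamma,\label{eq:lpc}\\
2e_0+2e_1+e_2+s&\ge\nu\beta,\label{eq:lpd}\\
3e_0+2e_1+e_2+s&\ge\nu\alpha_2,\label{eq:lpe}
\end{align}
\end{subequations}
where~\eqref{eq:lpd} merges two constraints with the same left side. The other twelve constraints hold whenever $e_0,e_1,e_2\ge0$. They include $e_2\ge0$, $e_1+e_2\ge0$ and $e\ge0$. Let $e^*$ denote the maximum in~\eqref{eq:gdof}.

\item Achievability\\
For $\alpha_2\le1$, take $e_2=0$, $e_1=(\nu\gamma-s-e^*)^+$ and $e_0=e^*-e_1$. Since $\gamma\le\beta$ and $2e^*+s\ge\nu\beta$, we have $e_0\ge0$. The rates $d_0,d_1$ are nonnegative, because $\nu\le M$, $e_0\le e^*\le\nu\alpha_2$ and $e_1\le\nu\gamma$. Constraints~\eqref{eq:lpa}, \eqref{eq:lpc} and~\eqref{eq:lpd} are immediate.

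If $e_1=0$, then~\eqref{eq:lpb} follows from $\sigma\le\beta$, and~\eqref{eq:lpe} follows from the third term of $e^*$. If $e_1>0$, these two constraints read
\[
3e^*+2s\ge\nu(\gamma+\sigma),\qquad4e^*+2s\ge\nu(\alpha_2+\gamma).
\]
The first follows from $\gamma+\sigma\le\min(\gamma,\sigma)+\beta$ and the first two terms of $e^*$. The second follows from the fourth term.

For $\alpha_2>1$, take $d_1=d_2=0$ and $d_0=\min\{M,F(1,\alpha_1,\alpha_2)/3\}$. The constraint with three nonzero rates holds. A constraint with $k\le2$ nonzero rates has $k$ exponents which are at least one, so its right side is at least $kM$.

\item Converse\\
Let $\alpha_2\le1$. The bound $e\ge\nu\min(\gamma,\sigma)$ is~\eqref{eq:lpa} if $\alpha_1\le1$, and it is $e\ge0$ otherwise. Adding $e_2\ge0$ to~\eqref{eq:lpd} gives $2e+s\ge\nu\beta$. Adding $e_1+e_2\ge0$ and $e_2\ge0$ to~\eqref{eq:lpe} gives $3e+s\ge\nu\alpha_2$. Adding~\eqref{eq:lpc}, \eqref{eq:lpe} and $2e_2\ge0$ gives $4e+2s\ge\nu(\alpha_2+\gamma)$. Hence $e\ge e^*$.

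For $\alpha_2>1$, the constraints include $d\le M$, $d_1+d_2\le0$ and $3d_0+2d_1+d_2\le F(1,\alpha_1,\alpha_2)$. Together with $d_1\ge0$, they give the stated value.\qedhere
\end{enumerate}
\end{proof}

For $\alpha_2>1$ this agrees with~\cite[Theorem 6]{BaLeKa12}. The expressions in~\cite[Theorems 4 and 5]{BaLeKa12} equal~\eqref{eq:gdof} without its fourth term, and that term can be the largest. For example, let $M=1$, $N=2$, $\alpha_1=0.96$ and $\alpha_2=0.6$. The four terms are $0.04$, $0.2$, $0.2$ and $0.24$. Thus $d_{sym}=0.76$, whereas the earlier formula gives $0.8$. The missing term corresponds to the bound on $4R$ obtained by adding (11e), (11i) and four times (11a) in~\cite{BaLeKa12}. The three-part splitting proposed there remains GDOF optimal, and only the value changes.

\subsection{Further interpretation of the gap}
Theorem~\ref{thm:three} involves the overlap, and Theorem~\ref{thm:K}(c) excludes three incomparable cross channels at a transmitter. Neither feature can be dropped for the inner bound used here. Let $\mathcal{L}$ be the closed convex hull of all rate tuples given by Lemma~\ref{lem:code} with Gaussian layers. All finite ordered sets, all up-sets $U_{ji}$ and all covariances meeting the power constraints are allowed.

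Part (a) below is a version of the many-to-one example of Bresler, Parekh and Tse~\cite{BrPaTs10}. Part (b) uses the three-point distribution behind Ruzsa's example for the sums-differences problem, see~\cite{KaTa99}, together with digit expansions as in~\cite{WuShVe15}.

\begin{theorem}
\label{thm:limits}
Let $\rho=9^m$, where the integer $m$ tends to infinity.

(a) Consider the single-antenna channel
\[
y_1=\rho(x_1+x_2+x_3)+z_1,\qquad y_j=\sqrt\rho\,x_j+z_j\quad(j=2,3),
\]
for which $\kappa_1=2\log\rho+\mathcal{O}(1)$. The sum rate on $\mathcal{L}$ is at most $2\log\rho+\mathcal{O}(1)$, while the sum capacity is at least $3\log\rho-\mathcal{O}(1)$.

(b) Let $h_1=[1\ \ 0]$, $h_2=[0\ \ 1]$, $h_3=[1\ \ 1]$ and $h_4=[1\ \ {-1}]$. Consider the 4-user channel
\[
y_k=\sqrt\rho\,(x_k+h_k\ux_4)+z_k\quad(k=1,2,3),\qquad y_4=\sqrt\rho\,h_4\ux_4+z_4,
\]
for which interference is resolvable and all $\kappa_i$ are zero. On $\mathcal{L}$, the quantity $R_1+R_2+R_3+2R_4$ is at most $3\log\rho+\mathcal{O}(1)$. On $\mathcal{C}$ it reaches $(2+\log_34)\log\rho-\mathcal{O}(1)$, where $2+\log_34>3.26$.
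\end{theorem}
\begin{proof}
\begin{enumerate}
\item Achievability\\
With independent i.i.d. inputs and interference treated as noise, each user achieves the mutual information between its input and output. We use two facts. First, if $\xi$ takes finitely many values in a fixed lattice $c(\mathbb{Z}+\mathrm{i}\mathbb{Z})$, then $I(\xi;\xi+z)\ge H(\xi)-\mathcal{O}(1)$. Indeed, rounding $\xi+z$ to the lattice gives $\xi$ plus rounded noise, which has finite entropy. Second, independent discrete interference $\xi$ reduces mutual information by at most $H(\xi)$.

In (a), let $x_1$ be Gaussian. Let the real and imaginary parts of $\sqrt{2\rho}\,x_2$ and $\sqrt{2\rho}\,x_3$ be independent and uniform on $\{0,\dots,\sqrt\rho-1\}$. Users 2 and 3 each achieve $\log\rho-\mathcal{O}(1)$. Since $H(x_2+x_3)\le\log(4\rho)$, user 1 achieves $\log(1+\rho^2)-\log(4\rho)$.

In (b), let $x_1,x_2,x_3$ be Gaussian. Let the real and imaginary parts of $\sqrt\rho\,\ux_4$ be independent copies of $\sum_{t=0}^{m-1}3^t\underline{b}_t$, where the $\underline{b}_t$ are independent and uniform on $\{(0,0)^T,(1,0)^T,(0,1)^T\}$. The power constraint holds. The digit $h_4\underline{b}_t$ is uniform on $\{-1,0,1\}$, and balanced ternary expansions are unique. Hence $H(h_4\ux_4)=2m\log3=\log\rho$, and user 4 achieves $\log\rho-\mathcal{O}(1)$. For $k\le3$, the digit $h_k\underline{b}_t$ has entropy $\log3-2/3$. Thus user $k$ achieves $\log\rho-2m(\log3-2/3)=4m/3$. These three rates sum to $4m=(\log_34)\log\rho$.

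\item Converse for $\mathcal{L}$\\
The bounds are linear, so it suffices to consider one layered code which satisfies the conditions of Lemma~\ref{lem:code}.

In (a), the case $R_1=0$ follows from $R_2,R_3\le\log(1+\rho)$. Let $R_1>0$. For $j=2,3$, put $c_j=r_j(\Lambda_j\setminus U_{j1})$ and $v_j=\Sigma_j(U_{j1})\le1$. The conditions at the three receivers give
\[
R_1+c_2+c_3\le\log\frac{1+3\rho^2}{1+\rho^2(v_2+v_3)},\qquad R_j-c_j\le\log(1+\rho v_j).
\]
Since $(1+\rho v_2)(1+\rho v_3)\le2(1+\rho^2(v_2+v_3))$, the sum rate is at most $1+\log(1+3\rho^2)$.

In (b), for $k\le3$ let $U_k=U_{4k}$ if $R_k>0$, and let $U_k=\Lambda_4$ otherwise. Put $c_k=r_4(\Lambda_4\setminus U_k)$ and $\omega_k=1+\rho h_k\Sigma_4(U_k)h_k^H$. Then
\begin{equation}
\label{eq:rxk}
R_k+c_k+\log\omega_k\le\log(1+5\rho).
\end{equation}
For $R_k>0$ this follows from the pattern with $S_k=\Lambda_k$ and $S_4=\Lambda_4$. For $R_k=0$ it follows from the power constraint. At receiver 4, every up-set $S$ satisfies $r_4(S)\le\log(1+\rho h_4\Sigma_4(S)h_4^H)$. Since $h_4=h_1-h_2=2h_1-h_3=h_3-2h_2$, the Cauchy-Schwarz inequality gives
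\[
1+\rho h_4\Sigma_4(U_k\cap U_l)h_4^H\le5(\omega_k+\omega_l),\qquad k\ne l.
\]
The rest of the argument is symmetric in $1,2,3$, so assume $\omega_1\ge\omega_2\ge\omega_3$. For the up-sets $S'=U_2\cap U_3$ and $S''=\bigcup_{k<l}(U_k\cap U_l)$, we obtain $r_4(S')\le\log(10\omega_2)$ and $r_4(S'')\le\log(30\omega_1)$. A layer outside $S'$ is outside at least one $U_k$, and a layer outside $S''$ is outside at least two. Therefore
\[
2R_4\le c_1+c_2+c_3+r_4(S')+r_4(S'')\le\sum_{k=1}^3(c_k+\log\omega_k)+\log300.
\]
Adding~\eqref{eq:rxk} for $k=1,2,3$ gives $R_1+R_2+R_3+2R_4\le3\log(1+5\rho)+\log300$.\qedhere
\end{enumerate}
\end{proof}

By part (a), a gap for $\mathcal{L}$ which is stated in terms of the overlap must grow at least linearly in it, as~\eqref{eq:gap} does. Part (b) shows a different obstacle. Each receiver hears at most one interferer, but one transmitter has three incomparable cross channels. A structured input keeps the entropies of the three interfering signals smaller than the layered Gaussian bound allows.

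\section{Conclusion}
\label{sec:con}
For the 3-user MIMO GIC with resolvable interference, four message parts per user achieve the capacity region to within a gap determined by the numbers of transmit antennas and the angles between the interference subspaces. The converse assigns layer rates to an arbitrary code, so it needs neither degradedness nor an elimination of these rates. It extends to $K$ users when the cross channels of each transmitter lie in, or are approximated by, two chains. For the partially asymmetric channel in general position, it yields the corrected symmetric GDOF.

The numerical constants have not been optimized, and for two users the known gaps of~\cite{EtTsWa08,TeTs07} are smaller. A gap which stays bounded as the interference subspaces approach each other is not obtained here, and neither is a bounded gap for four users with arbitrary matrices. By Theorem~\ref{thm:limits}, either result would require an inner bound larger than $\mathcal{L}$.

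\end{document}
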